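\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\title{Counting Relevant Points for Nearest-Neighbor Classification\\ of Isotropic Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest-neighbor classifier needs to keep only its \emph{relevant} training points, those whose deletion would alter the classifier. Eppstein (SOSA 2022) gave an output-sensitive algorithm for finding them, and suggested that smooth random data should have few of them. We determine how much data this takes, for $n$ independent points from any isotropic log-concave distribution in $\R^d$, as $d\to\infty$. Fix $\varepsilon>0$. If $n\le d^{(1/2-\varepsilon)d}$ then, with high probability, \emph{every} division of the points into two classes of linear size makes all but $o(n)$ of them relevant. If $n\ge d^{(1/2+\varepsilon)d}$ and a fixed hyperplane divides the classes, only $o(n)$ points are relevant in expectation. For independent labeled examples with standard Gaussian positions and two classes, we find the exact limit of the smallest possible expected fraction of relevant points within the transition.
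\end{abstract}

\section{Introduction}

The nearest-neighbor rule stores a set of classified training points in $\R^d$ and assigns to each query the class of the closest stored point~\cite{CovHar}. A training point is \emph{relevant} if deleting it would change the answer to some query. The other points can all be discarded together without changing the classifier. Eppstein~\cite{Epp} showed how to find the $k$ relevant points among $n$ training points in time $O(n^2+k^2n)$ in bounded dimension, or by solving $O(kn)$ linear programs in unbounded dimension.

Both the speed of this method and the space that it saves depend on $k$ being much smaller than $n$. As motivation, Eppstein offered the informal estimate that sufficiently smooth distributions and class boundaries should give $k=O(n^{(d-1)/d})$ on average. If its hidden constant did not depend on the dimension, this estimate would promise substantial savings as soon as $n\ge C^d$, for a suitable constant $C$.

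We show that exponentially many points are not enough. For a broad family of distributions, thinning removes almost nothing until $n$ is roughly $d^{d/2}$, even if one may choose the most favorable balanced classification after seeing the points. For every distribution in the family, the exponent $d/2$ is asymptotically correct.

\subsection{New results}

We consider distributions that are \emph{log-concave} (the logarithm of the density is concave) and \emph{isotropic} (the mean is zero and the covariance is the identity). Examples include the standard Gaussian and the uniform distributions on a suitably scaled cube, ball, or regular simplex. Isotropy is a real assumption, because the nearest-neighbor rule is not affinely invariant. Our bounds depend on the parameter
\[
r=\sqrt d\;n^{-1/d},
\]
which may be thought of as the distance from a typical training point to its nearest neighbor. For $n$ independent points from such a distribution, as $d\to\infty$, we prove the following.

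\begin{itemize}
\item With high probability, every classification into two classes of size $\Omega(n)$ has $k=(1-o(1))n$, provided that $r/\sqrt{\log d}\to\infty$. This includes all $n\le d^{(1/2-\varepsilon)d}$ for fixed $\varepsilon>0$. In the larger range $n\le e^{cd^2}$, for an absolute constant $c>0$, with high probability every such classification has
\[
k=\Omega\Bigl(\min\Bigl\{n,\ \sqrt{d/\log d}\;n^{(d-1)/d}\Bigr\}\Bigr).
\]
See \cref{thm:lower}, which also allows more than two classes.

\item If $n\ge d^{(1/2+\varepsilon)d}$ and the classes are the sides of a fixed hyperplane, then $\E k=o(n)$ (\cref{thm:upper}).

\item Suppose that the points are standard Gaussian, that the labeled examples are independent and identically distributed with two equally likely classes, and that $r\to t\in(0,\infty)$. Then the smallest possible limit of $\E k/n$ is $2\Phi(\sqrt3\,t)-1$, where $\Phi$ is the normal distribution function, and a hyperplane attains it (\cref{thm:gauss}). For instance, with $n=(\tau d)^{d/2}$ this limit falls to one half at $\tau\approx6.59$.
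\end{itemize}

The lower bounds do not depend on how the thinning is done. Random points are almost surely in general position, and in that case Rohrer and Weber~\cite{RohWeb} proved that every subset defining the same classifier contains all of the relevant points. Our results concern growing dimension, and make no claim about the limit $n\to\infty$ for fixed $d$.

The reason for the threshold is that most of the mass of the distribution lies within a nearly constant distance of any balanced class boundary, so most points are within distance $r$ of the boundary until $r$ becomes nearly constant. However, being near the boundary does not by itself make a point relevant. The main step of the lower bound is to show that, around a typical location, \emph{all} of the approximate nearest neighbors have pairwise adjacent Voronoi cells. A single point of a different class among them then makes all of them relevant.

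\subsection{Related work}

Thinning by Voronoi adjacency goes back to Toussaint, Bhattacharya, and Poulsen~\cite{TouBhaPou}. Output-sensitive algorithms were given by Clarkson~\cite{Cla}, Bremner et al.~\cite{Bre}, and Eppstein~\cite{Epp}, and Flores-Velazco~\cite{Flo} reduced Eppstein's time bound to $O(k^2n)$. In fixed dimension, growth of order $n^{(d-1)/d}$ is known for related boundary statistics of Poisson--Voronoi approximations~\cite{ThaYuk}.

The closest earlier lower bounds that we know of follow from work on neighborly random polytopes~\cite{DonTan,ALPT}. If every two points span an edge of the convex hull, then every point is relevant in every nonconstant classification. These results apply to samples of size at most exponential in $d$. An analogous phenomenon, in which all training points become support vectors, is known for samples smaller than the dimension~\cite{HsuMutXu}. Irlbeck, Kabluchko, and M\"uller~\cite{IrlKabMul} determined the limiting outradius of a typical high-dimensional Poisson--Voronoi cell; we prove and use a Gaussian version of their upper bound in \cref{thm:gauss}.

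Our lower bound conditions a log-concave distribution on a noisy observation. This idea comes from Eldan's stochastic localization~\cite{Eld}, in the form described by El Alaoui and Montanari~\cite{ElAMon}. We credit the other tools as we introduce them.

\section{Preliminaries}

Logarithms are natural, and $B(x,u)$ is the closed ball with center $x$ and radius $u$. The volume $\omega_j$ of the $j$-dimensional unit ball satisfies $j^{-j/2}\le\omega_j\le(2\pi e/j)^{j/2}$, and the upper bound is tight up to a factor $e^{o(j)}$. We always assume that $d$ is sufficiently large. A quantity is \emph{negligible} if it is at most $e^{-cd}$ for an absolute constant $c>0$.

\subsection{Delaunay graphs and relevant points}

We refer to the training points as \emph{sites}. Two sites are \emph{adjacent} in the Delaunay graph if their Voronoi cells share a $(d-1)$-dimensional face. Adjacent sites lie on the boundary of an open ball that contains no site. A site is relevant if and only if it is adjacent to a site of another class~\cite{Epp}.

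\begin{lemma}\label{lem:ball}
If a closed ball or an open halfspace contains exactly two sites, they are adjacent.
\end{lemma}

\begin{proof}
An open halfspace containing two points contains a closed ball containing them, so consider a ball. Let $o$ be its center and $x,x'$ the two sites, with $|o-x|\le|o-x'|$. Some point $o'$ of the segment $ox'$ is equidistant from $x$ and $x'$. The ball $B(o',|o'-x'|)$ lies within the original ball, so all other sites are strictly farther from $o'$. The same holds at all points of the bisector of $x$ and $x'$ that are near enough to $o'$.
\end{proof}

We will also use the $\varepsilon$-net theorem~\cite{BEHW} for open balls, which have VC-dimension $d+1$. For $n$ independent sites and $m\ge8$, it states that every open ball of probability at least $m/n$ contains a site, except with probability at most $2(2n+1)^{d+1}2^{-m/2}$.

\subsection{Log-concave distributions}

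Marginals and convolutions of log-concave densities are log-concave; see~\cite{BGVV} for background. The \emph{entropy} of a random vector $Z$ with density $p$ is $h(Z)=-\E\log p(Z)$. If $Z$ has covariance $vI$, then $h(Z)\le\frac d2\log(2\pi ev)$~\cite{CovTho}. We need four known results.

\begin{lemma}\label{lem:known}
There are absolute constants $L,C_0\ge1$ and $0<\kappa\le1$ for which the following hold in every dimension $d$. Let $X$ have a log-concave density $f$ on $\R^d$.
\begin{enumerate}
\item[(a)] \textup{(The slicing theorem of Klartag and Lehec~\cite{KlaLeh}; see \cite{BGVV} for the passage from convex bodies to densities.)} If $X$ is isotropic, then $f\le L^d$.
\item[(b)] \textup{(Paouris~\cite{Pao,BGVV}.)} If $X$ is isotropic and $2\le q\le d$, the convex body $Z_q$ with support function $\theta\mapsto(\E|\langle\theta,X\rangle|^q)^{1/q}$ has volume at most $(C_0\sqrt{q/d})^d$.
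\item[(c)] \textup{(Concentration of information~\cite{BobMad,FraMadWan}.)} For every $u>0$,
\[
\Pr\bigl[\,|\log f(X)+h(X)|\ge u\,\bigr]\le2\exp\bigl(-\kappa\min\{u^2/d,\,u\}\bigr).
\]
\item[(d)] \textup{(Gaussian concentration~\cite{BobLed,Led}.)} Let $Y$ have density proportional to $f(y)e^{-|y-z|^2/(2s)}$, and let $F$ be $1$-Lipschitz. Then $F(Y)$ has variance at most $s$, and $\Pr[F(Y)\ge\E F(Y)+u]\le e^{-u^2/(2s)}$ for every $u>0$.
\end{enumerate}
\end{lemma}

\subsection{Isoperimetry}

Let $\psi=\psi_d$ be the Kannan--Lov\'asz--Simonovits constant. This is the least number such that, for every isotropic log-concave $\mu$ on $\R^d$, every set $A$ has boundary measure at least $\min\{\mu(A),1-\mu(A)\}/\psi$. Klartag~\cite{Kla} proved that $\psi=O(\sqrt{\log d})$.

If $v(u)$ is the measure of the open $u$-neighborhood of $A$, this definition implies that $\log(v/(1-v))$ grows at rate at least $1/\psi$ while $0<v<1$. Therefore, two sets at distance at least $u$, with measures $a$ and $a'$, satisfy
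\begin{equation}\label{eq:iso}
aa'\le e^{-u/\psi}(1-a)(1-a').
\end{equation}
For the standard Gaussian distribution there is a sharp statement, the Gaussian isoperimetric inequality~\cite{Led}: the $u$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+u)$.

\subsection{Macbeath regions}

For a convex set $S$, let $M_S(x)=\{y: x+y\in S\text{ and }x-y\in S\}$. This set is convex and symmetric about the origin. Its translate by $x$ is the \emph{Macbeath region} of $x$, a standard tool for random polytopes~\cite{BarLar}. Symmetrization shows that most of these regions are not too small.

\begin{lemma}\label{lem:macbeath}
Let $x$ be uniformly random in a convex body $S\subset\R^j$, and let $0<\delta<1$. With probability at least $1-2\delta$,
\[
\vol M_S(x)\ge\frac12\Bigl(\frac{\delta}{4j}\Bigr)^{(j+1)/2}\vol S.
\]
\end{lemma}

\begin{proof}
Scale $S$ to have the volume of the unit ball $B$. The function $m_S(x)=\vol M_S(x)=(1_S*1_S)(2x)$ vanishes outside $S$ and has the same integral as $m_B$. The Riesz rearrangement inequality~\cite[Theorem 3.7]{LieLos} gives $\int_Am_S\le\int_{A^*}m_B$, where $A^*$ is the centered ball with the volume of $A$. Taking $A=\{m_S>\tau\}$ shows that $\int(m_S-\tau)_+\le\int(m_B-\tau)_+$. Hence $\int\min(m_S,\tau)\ge\int\min(m_B,\tau)$ for every $\tau>0$.

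Let $u=\delta/j$ and $\tau=(u/4)^{(j+1)/2}\omega_j$. We have $M_B(x)=\{y:|y|^2+2|\langle x,y\rangle|\le1-|x|^2\}$. For $|x|\le1-u$, this set contains the ellipsoid with semiaxis $u/4$ along $x$ and all other semiaxes $\sqrt u/2$, whose volume is $\tau$. Since $(1-u)^j\ge1-\delta$, we obtain $\int_S\min(m_S,\tau)\ge(1-\delta)\tau\vol S$. Thus $m_S<\tau/2$ on at most a $2\delta$ fraction of $S$.
\end{proof}

\section{Edges of the Delaunay graph}

Throughout this section, the sites $X_1,\dots,X_n$ are independent samples from an isotropic log-concave distribution $\mu$ with density $f$.

\subsection{Small samples have all edges}

The first lemma uses the bodies $Z_q$ in the same way as known bounds on halfspace depth~\cite{BraGiaPaf}.

\begin{lemma}\label{lem:small}
There is an absolute constant $0<c_0<1$ such that, if $n\le e^{c_0d}$, the Delaunay graph is complete except with negligible probability.
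\end{lemma}

\begin{proof}
Let $b=(12LC_0)^{-2}$, $q=bd$, and $c_0=b/4$. By \cref{lem:known}(a,b), $\mu(6Z_q)\le2^{-d}$. If $X_i\notin6Z_q$, there is a vector $\theta_i$, depending only on $X_i$, with $\int|\langle\theta_i,y\rangle|^q\,d\mu(y)=1$ and $\langle\theta_i,X_i\rangle>6$. For $j\ne i$, Markov's inequality gives $\Pr[|\langle\theta_i,X_j\rangle|>2]\le2^{-q}$.

Except with the negligible probability $n2^{-d}+n^22^{-q}$, all of the vectors $\theta_i$ exist and $|\langle\theta_i,X_j\rangle|\le2$ whenever $i\ne j$. The function $\langle\theta_i+\theta_j,\cdot\rangle$ is then greater than $4$ at $X_i$ and $X_j$, and at most $4$ at every other site. Apply \cref{lem:ball}.
\end{proof}

\subsection{Approximate nearest neighbors form cliques}

Now suppose that $n>e^{c_0d}$. Let $0<\xi\le c_0/6$ be an absolute constant, to be fixed in the proof of \cref{lem:clique}. Let $X$ have distribution $\mu$, let $G$ be an independent standard Gaussian vector, and put
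\[
Z=X+\sqrt s\,G,\qquad R=\sqrt{sd},\qquad I(s)=h(Z)-\tfrac d2\log(2\pi es).
\]
Thus $R$ is the typical length of the noise, and $I(s)$ is the mutual information of $X$ and $Z$. We choose the noise so that $Z$ carries slightly too little information to single out one site from $n$.

\begin{lemma}\label{lem:scale}
There is an $s>0$ with $I(s)=\log n-3\xi d$. It satisfies $s\le1/c_0$ and $R\ge r/(L\sqrt{2\pi e})$.
\end{lemma}

\begin{proof}
The vector $Z$ has density at most $L^d$ and covariance $(1+s)I$, so
\[
-\tfrac d2\log(2\pi eL^2s)\le I(s)\le\tfrac d2\log(1+1/s)\le\frac d{2s}.
\]
The function $I$ is continuous, by de Bruijn's identity~\cite{CovTho}, so it takes every positive value. The required value lies between $c_0d/2$ and $\log n$. The upper bound on $I$ then gives $s\le1/c_0$, and the lower bound gives $s\ge n^{-2/d}/(2\pi eL^2)$.
\end{proof}

Fix this $s$. Let $\varphi$ be the density of $\sqrt s\,G$, let $p=f*\varphi$ be the density of $Z$, and define
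\[
\ell_z(x)=\varphi(z-x)/p(z).
\]
The conditional distribution $\nu_z$ of $X$ given $Z=z$ has density $\ell_zf$. Call $z$ \emph{typical} if $|\log p(z)+h(Z)|\le\xi d$. By \cref{lem:known}(c), $Z$ is typical except with negligible probability. Substituting the formula for $\varphi$ shows that, for typical $z$ and all $x$,
\begin{equation}\label{eq:ratio}
\left|\,\log\frac{\ell_z(x)}n+3\xi d-\frac d2\Bigl(1-\frac{|x-z|^2}{R^2}\Bigr)\right|\le\xi d.
\end{equation}

\begin{lemma}\label{lem:clique}
The constant $\xi$ can be chosen so that, for each fixed typical $z$, the sites in $B(z,(1+2\xi)R)$ are pairwise adjacent except with negligible probability.
\end{lemma}

\begin{proof}
Let $Y$ and $Y'$ be independent samples from $\nu_z$, and let $\rho^2=\E|Y-\E Y|^2$. We first bound $\rho$ from below. Because $z$ is typical and $s\le1/c_0$, the density of $\nu_z$ is at most
\[
L^d(2\pi s)^{-d/2}e^{h(Z)+d}\le(C_1/\sqrt s)^d,\qquad\text{where } C_1=Le^{3/2}\sqrt{1+1/c_0}.
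\]
The ball $B(\E Y,2\rho)$ has $\nu_z$-measure at least $3/4$ and volume at most $(2\rho\sqrt{2\pi e/d})^d$. It follows that $g=\rho^2/s$ is at least $c_1d$, for an absolute constant $c_1>0$ that does not depend on $\xi$.

We apply \cref{lem:known}(d) twice. The function $|Y-Y'|$ is $\sqrt2$-Lipschitz on $\R^{2d}$ and has mean at most $\sqrt2\rho$, so
\begin{equation}\label{eq:far}
\Pr[\,|Y-Y'|>1.6\rho\,]\le e^{-g/200}.
\end{equation}
For any fixed point $m$, the distance $|Y-m|$ has second moment at least $\rho^2$ and variance at most $s=\rho^2/g$. Its mean is therefore at least $0.99\rho$, and $\Pr[\,|Y-m|\le0.89\rho\,]\le e^{-g/200}$. Define
\[
w_m(y)=\exp\Bigl(\frac{0.64\rho^2-|y-m|^2}{200s}\Bigr).
\]
Splitting according to whether $|Y-m|\le0.89\rho$ gives
\begin{equation}\label{eq:weight}
\E w_m(Y)\le e^{-0.36g/200}+e^{-0.15g/200}\le2e^{-g/2000}.
\end{equation}

Let $D=B(z,(1+2\xi)R)$ and $K=e^{7\xi d}$. By \eqref{eq:ratio}, $\ell_z\ge n/K$ on $D$. Consider two points $x,x'\in D$ with $|x-x'|\le1.6\rho$, let $m$ be their midpoint, and set
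\[
O_{x,x'}=\{y:\ell_z(y)\,w_m(y)\ge n/K\}.
\]
The logarithm of $\ell_zw_m$ is a negative multiple of $|y|^2$ plus an affine function, so this set is a closed Euclidean ball. It contains $x$ and $x'$, because $w_m\ge1$ at both. By Markov's inequality and \eqref{eq:weight},
\[
n\,\mu(O_{x,x'})\le K\int\ell_zw_m\,d\mu=K\E w_m(Y)\le2Ke^{-g/2000}.
\]
Given two sites at $x$ and $x'$, this bounds the probability that a third site falls in $O_{x,x'}$. By \cref{lem:ball}, it also bounds the probability that they are not adjacent.

On $D$ we have $n\mu\le K\nu_z$. Using \eqref{eq:far} for the pairs at distance greater than $1.6\rho$, we find that the expected number of nonadjacent pairs of sites in $D$ is at most
\[
K^2\bigl(e^{-g/200}+2Ke^{-g/2000}\bigr)\le3\exp\bigl((21\xi-c_1/2000)d\bigr).
\]
This is negligible for $\xi=\min\{c_0/6,\,c_1/10^5\}$.
\end{proof}

\subsection{Large sets of sites are adjacent}

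To pass from measures of regions to numbers of sites, we compare $p$ with the density
\[
\hat p(z)=\frac1n\sum_{i=1}^n\varphi(z-X_i)
\]
obtained by adding noise to a uniformly random site. The next lemma is an instance of the soft covering lemma of information theory~\cite{Wyn,HanVer}, with its usual proof.

\begin{lemma}\label{lem:cover}
The expectation of $\int|\hat p-p|$ is negligible.
\end{lemma}

\begin{proof}
We have $\hat p(z)/p(z)=\frac1n\sum_i\ell_z(X_i)$, and each $\ell_z(X_i)$ has mean one. Write $\ell_z=\ell'_z+\ell''_z$, where $\ell'_z$ equals $\ell_z$ when $\ell_z\le ne^{-\xi d}$ and is zero otherwise. The average of the values $\ell'_z(X_i)$ has variance at most $e^{-\xi d}$. The average of the values $\ell''_z(X_i)$ has mean absolute deviation at most $2\E\ell''_z(X)$. Integrating against $p(z)$ gives
\[
\E\int|\hat p-p|\le e^{-\xi d/2}+2\Pr[\ell_Z(X)>ne^{-\xi d}].
\]
By \eqref{eq:ratio}, the last event requires either that $Z$ is not typical or that $|G|<(1-\xi)\sqrt d$. Both have negligible probability.
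\end{proof}

\begin{lemma}\label{lem:expand}
There is an absolute constant $c>0$ such that, for every $n$, the following holds except with negligible probability. Whenever two disjoint sets of sites, of sizes $\alpha n$ and $\alpha'n$, have no Delaunay edge between them,
\[
\alpha\alpha'\le e^{-cr/\psi}(1-\alpha)(1-\alpha')+e^{-cd}.
\]
\end{lemma}

\begin{proof}
For $n\le e^{c_0d}$, \cref{lem:small} forces one of the sets to be empty, so assume $n>e^{c_0d}$. Call a point $z$ \emph{good} if the sites in $B(z,(1+2\xi)R)$ are pairwise adjacent. By \cref{lem:clique}, the expected $p$-measure of the points that are not good is negligible. By \cref{lem:cover} and Markov's inequality, there is a negligible $\eta$ such that, except with negligible probability, this measure and $\int|\hat p-p|$ are both at most $\eta$. We may also assume that $\Pr[|G|>(1+\xi)\sqrt d\,]\le\eta$. Fix any sites for which these bounds hold.

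Let $A$ and $A'$ be sets of sites as in the statement. Let $U$ be the set of good points within distance $(1+\xi)R$ of $A$, and define $U'$ in the same way from $A'$. The $(1+\xi)R$-neighborhood of $A$ has $\hat p$-measure at least $\alpha-\eta$, so the $p$-measure $a$ of $U$ is at least $\alpha-3\eta$. Likewise the $p$-measure $a'$ of $U'$ is at least $\alpha'-3\eta$.

If a point $z\in U$ were within distance $\xi R$ of a point of $U'$, the ball $B(z,(1+2\xi)R)$ would contain a site of $A$ and a site of $A'$. These would be adjacent, because $z$ is good. So $U$ and $U'$ are at distance at least $\xi R$. Applying \eqref{eq:iso} to the isotropic log-concave vector $Z/\sqrt{1+s}$ gives
\[
aa'-\theta(1-a)(1-a')\le0,\qquad\text{where }\theta=\exp\Bigl(-\frac{\xi R}{\psi\sqrt{1+s}}\Bigr).
\]
On the unit square, both partial derivatives of the left side lie in $[0,1]$. Hence $\alpha\alpha'-\theta(1-\alpha)(1-\alpha')\le6\eta$. By \cref{lem:scale}, $\theta\le e^{-cr/\psi}$ for an absolute constant $c>0$.
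\end{proof}

\subsection{In very large samples, most sites have only short edges}

For the upper bound we show that any ball through a typical site and a distant site is too heavy to be empty. Such a ball may lie mostly outside the support of $\mu$, so we locate its mass by using a symmetric set on which the density is large.

\begin{lemma}\label{lem:symmetric}
For all $\varepsilon,\delta\in(0,1/2]$ there is a $b\in(0,1]$ such that the following holds for large $d$. With probability at least $1-8\delta$ over a sample $X$ from $\mu$, there is a convex set $M=-M$ such that $f\ge b^d$ on $X+M$ and
\[
\vol\bigl(M\cap B(0,u)\bigr)\ge\bigl(bu/d^{1/2+\varepsilon/8}\bigr)^d\qquad\text{for all }0<u\le1.
\]
\end{lemma}

\begin{proof}
Let $\Omega=B(0,\sqrt{d/\delta})$. There is a $V\ge1$, depending only on $\delta$, such that $\Omega$ and its orthogonal projections of every dimension have volume at most $V^d$. Choose $T$ uniformly from $[0,f(X)]$, so that $(X,T)$ is uniform in the region under the graph of $f$. Let $K$ be the convex set $\{x\in\Omega:f(x)\ge T\}$, and let $M=M_K(X)$. We have $\Pr[X\notin\Omega]\le\delta$ and $\Pr[X\in\Omega,\ T<\delta V^{-d}]\le\delta$. Outside these two events, $f\ge\delta V^{-d}$ on $X+M$.

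Let $E$ be an independent, uniformly random linear subspace of dimension $j=\lfloor\varepsilon d/4\rfloor$, and let $S=K\cap(X+E)$. Integrating over $T\le L^d$ and over the projection of $\Omega$ to $E^\perp$ shows that
\[
\Pr\bigl[X\in\Omega,\ \vol_jS<\delta(LV)^{-d}\bigr]\le\delta.
\]
Given $T$, the flat $X+E$, and the event $X\in\Omega$, the point $X$ is uniform in $S$. Moreover $M\cap E=M_S(X)$. By \cref{lem:macbeath}, the probability is therefore at most $3\delta$ that $X\in\Omega$ and yet the following inequality fails:
\begin{equation}\label{eq:section}
\vol_j(M\cap E)\ge\frac12\Bigl(\frac\delta{4j}\Bigr)^{(j+1)/2}\delta(LV)^{-d}.
\end{equation}
Since $d/j$ is bounded, the right side is at least $\omega_j(2b_1)^j$ for some $b_1\in(0,1]$ depending only on $\varepsilon$ and $\delta$. By Markov's inequality, with probability at least $1-8\delta$, the pair $(X,T)$ avoids the first two events and satisfies \eqref{eq:section} for at least half of the subspaces $E$. Fix such a pair.

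For a unit vector $\theta$, let $\varrho(\theta)=\sup\{u:u\theta\in M\}$. In polar coordinates, $\vol_j(M\cap E)/\omega_j$ is the average of $\varrho^j$ over the unit sphere of $E$. Averaging over $E$, the mean of $\varrho^j$ over the unit sphere of $\R^d$ is at least $(2b_1)^j/2\ge2b_1^j$. But $\varrho\le\sqrt{d/\delta}$ everywhere, so the fraction of directions with $\varrho\ge b_1$ is at least
\[
\bigl(b_1\sqrt{\delta/d}\bigr)^j\ge(b_1\sqrt\delta)^d\,d^{-\varepsilon d/8}.
\]
For $u\le1$, the set $M$ occupies at least this fraction of $B(0,b_1u)$, a ball of volume at least $(b_1u/\sqrt d)^d$. Take $b=\min\{b_1^2\sqrt\delta,\ \delta/V\}$.
\end{proof}

\begin{lemma}\label{lem:short}
Fix $\varepsilon,\delta\in(0,1/2]$, and suppose that $n\ge d^{(1/2+\varepsilon)d}$. The probability that $X_1$ is adjacent to a site at distance at least $\delta$ is at most $8\delta+o(1)$ as $d\to\infty$, uniformly in $n$ and $\mu$.
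\end{lemma}

\begin{proof}
Since $h(X)=O(d)=o(\log n)$, \cref{lem:known}(c) shows that with probability $1-o(1)$ every site has $f\ge n^{-C}$, where $C=1+2/\kappa$. By the $\varepsilon$-net theorem, with probability $1-o(1)$ every open ball of measure at least $n^{\varepsilon/2-1}$ contains a site. Suppose that both events occur, and that $x=X_1$ has a set $M$ as in \cref{lem:symmetric}. We show that $x$ has no neighbor $x'$ with $|x-x'|\ge\delta$.

Let $O$ be any open ball with $x$ and such a site $x'$ on its boundary. Write its center as $m+v$, where $m$ is the midpoint of $xx'$ and $v$ is perpendicular to $xx'$. By the Pythagorean theorem, $O$ contains every $y$ with $|y-m|<|x-m|$ and $\langle y-m,v\rangle\ge0$. Put
\[
N=n^{1/d},\qquad\lambda=1/\log N\le1/2,\qquad z=(1-\lambda)x+\lambda x',\qquad W=\tfrac12\bigl(M\cap B(0,\lambda\delta)\bigr).
\]
The set $z+W$ lies in the open ball with diameter $xx'$. It is symmetric about $z$, and $\langle z-m,v\rangle=0$, so at least half of its volume is in $O$. For $w\in W$ we have $w/(1-\lambda)\in M$, and so by log-concavity
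\[
f(z+w)\ge f\Bigl(x+\frac w{1-\lambda}\Bigr)^{1-\lambda}f(x')^\lambda\ge b^dn^{-C\lambda}=(be^{-C})^d.
\]
Consequently,
\[
n\,\mu(O)\ge\frac12\Bigl(\frac{b^2e^{-C}\delta\,N}{2d^{1/2+\varepsilon/8}\log N}\Bigr)^d.
\]
The assumptions $N\ge d^{1/2+\varepsilon}$ and $\varepsilon\le1/2$ give $d^{1/2+\varepsilon/8}\le N^{1-7\varepsilon/8}$. For large $d$ it follows that $n\mu(O)\ge N^{\varepsilon d/2}=n^{\varepsilon/2}$. Thus every such ball $O$ contains a site, and $x$ and $x'$ are not adjacent.
\end{proof}

\section{Analysis}

It remains to translate these properties of the Delaunay graph into bounds on $k$. Call a classification of $n$ sites \emph{$\beta$-balanced} if its classes can be divided into two groups that each contain at least $\beta n$ sites.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d$ be sufficiently large, draw $n$ sites independently from an isotropic log-concave distribution on $\R^d$, and let $r=\sqrt d\,n^{-1/d}$. With probability at least $1-e^{-cd}$, for every $\beta>0$ and every $\beta$-balanced classification of the sites, the number $k$ of relevant points satisfies
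\[
\frac{n-k}n\le\frac1{1+\beta\,(e^{cr/\psi}-1)}+\frac{e^{-cd}}\beta,
\]
where $\psi=O(\sqrt{\log d})$ is the Kannan--Lov\'asz--Simonovits constant.
\end{theorem}

\begin{proof}
Assume the conclusion of \cref{lem:expand}, and write $\theta=e^{-cr/\psi}$ and $\eta=e^{-cd}$ for the quantities appearing there. Suppose that one group has $\gamma n$ sites, of which $\alpha n$ are irrelevant. None of these irrelevant sites is adjacent to a site of the other group, so $\alpha(1-\gamma)\le\theta(1-\alpha)\gamma+\eta$. Solving for $\alpha$ and using $\gamma\le1-\beta$ gives
\[
\alpha\le\frac{\theta\gamma+\eta}{1-\gamma+\theta\gamma}\le\frac{\gamma}{1+\beta(1/\theta-1)}+\frac\eta\beta.
\]
Add these bounds for the two groups, and decrease $c$ to absorb the factor of two in the last term and the failure probability.
\end{proof}

For fixed $\beta$, the right side tends to zero when $r/\sqrt{\log d}\to\infty$. The theorem also gives $k/n\ge x/(1+x)-e^{-cd}/\beta$, where $x=\beta cr/\psi$. When $n\le e^{cd^2/2}$ we have $r\ge\sqrt d\,e^{-cd/2}$, so the last term is of lower order, and $k=\Omega(\min\{n,\sqrt{d/\log d}\;n^{(d-1)/d}\})$.

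\begin{theorem}\label{thm:upper}
Fix $\varepsilon>0$. Draw $n\ge d^{(1/2+\varepsilon)d}$ sites independently from an isotropic log-concave distribution on $\R^d$, and classify them by the sides of a fixed hyperplane. Then $\E k/n\to0$ as $d\to\infty$, uniformly in $n$, the distribution, and the hyperplane.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1/2$. A relevant site either lies within distance $\delta$ of the hyperplane or has a Delaunay edge of length at least $\delta$. By \cref{lem:known}(a), applied to the marginal perpendicular to the hyperplane, the first event has probability at most $2L\delta$. By \cref{lem:short}, the second has probability at most $8\delta+o(1)$. Finally, $\delta$ can be arbitrarily small.
\end{proof}

For Gaussian data we can describe the transition exactly. The constant $\sqrt3$ below comes from a right triangle. The longest Delaunay edges at a typical site have length about $2r$. To find a site beyond a given hyperplane, one must move about $r$ parallel to it, which leaves $\sqrt3\,r$ for the perpendicular direction.

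\begin{theorem}\label{thm:gauss}
Fix $a\in\R$ and $t>0$, and let $d,n\to\infty$ with $\sqrt d\,n^{-1/d}\to t$. For each $d$, draw $n$ labeled examples independently from any distribution in which the position is standard Gaussian in $\R^d$, and the label is red with overall probability $\Phi(a)$ and blue otherwise. Then
\[
\liminf\ \E k/n\ \ge\ \Phi(a+\sqrt3\,t)-\Phi(a-\sqrt3\,t).
\]
If the red points are those whose first coordinate is at most $a$, then $\E k/n$ converges to the right side.
\end{theorem}

\begin{proof}
The shell $H=\{x:\bigl||x|-\sqrt d\bigr|\le d^{1/4}\}$ has measure $1-o(1)$. At points $y$ within any fixed distance of $H$, the Gaussian density $f$ satisfies, uniformly,
\begin{equation}\label{eq:density}
nf(y)=\Bigl(\frac d{2\pi et^2}\Bigr)^{d/2}e^{o(d)}.
\end{equation}
Thus a ball of fixed radius $u$, within a fixed distance of $H$, contains $(u/t)^de^{o(d)}$ sites in expectation. Since $\E k/n$ is the probability that $X_1$ is relevant, we condition on $X_1=x$.

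\emph{The upper bound for a hyperplane.} Fix $D>\sqrt3\,t$, and let $x\in H$ be at distance at least $D$ from the hyperplane. Choose $\zeta>0$ with $4(t+2\zeta)^2-D^2<t^2$. The sphere of radius $t+2\zeta$ about $x$ has a $\zeta$-net of size $e^{O(d)}$. The open ball of radius $t+\zeta$ about a net point is empty with probability at most $\exp(-e^{\Omega(d)})$, so with probability $1-o(1)$ none of these balls is empty. In that case the Voronoi cell of $x$ does not reach the sphere, and all neighbors of $x$ lie in $B(x,2(t+2\zeta))$.

The part of this ball beyond the hyperplane, if nonempty, is contained in a ball of radius $\sqrt{4(t+2\zeta)^2-D^2}<t$. It therefore contains no site with probability $1-o(1)$, and then $x$ is irrelevant. Hence $\limsup\E k/n\le\Phi(a+D)-\Phi(a-D)$, and we let $D$ decrease to $\sqrt3\,t$.

\emph{The lower bound.} Fix $0<D<\sqrt3\,t$ and a small $\delta>0$. Choose $v<t<u$ with $D^2+u^2<4v^2$, and let $\sigma=u/\sqrt d$. Let $\chi(y)$ be the conditional probability that an example at $y$ is red, and let $\bar\chi(z)=\E\chi(z+\sigma G)$. The centered Gaussian distributions with covariances $(1+\sigma^2)I$ and $I$ have relative entropy $O(d\sigma^4)=o(1)$, and hence total variation distance $o(1)$. So the Gaussian mean of $\bar\chi$ tends to $\Phi(a)$, and the set
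\[
U=\{z\in H:\bar\chi(z)\ge\delta\}
\]
has measure at least $\Phi(a)-\delta-o(1)$. We claim that, uniformly over points $x$ within distance $D$ of some $z\in U$, a site at $x$ has a red neighbor with probability $1-o(1)$.

Choose $u'<u$ so close to $u$ that $\Lambda=(u/t)\exp(-\frac12(1-u'^2/u^2))>1$, and let
\[
Q=\{y:|y-z|\ge u',\ |y-x|\le2v\}.
\]
In probability, $|\sigma G|\to u$ and $\langle\sigma G,z-x\rangle\to0$, so $z+\sigma G\in Q$ with probability $1-o(1)$. On $Q$, the density of $z+\sigma G$ is at most $(d/(2\pi u^2))^{d/2}e^{-du'^2/(2u^2)}$. By \eqref{eq:density}, $nf$ exceeds this by a factor of at least $\Lambda^de^{o(d)}$. Therefore
\[
n\int_Q\chi f\ge\Lambda^de^{o(d)}\bigl(\delta-o(1)\bigr)\to\infty,
\]
and with probability $1-o(1)$ one of $X_2,\dots,X_n$ is a red site in $Q$.

Condition on the index and position $x'$ of the first such site. The remaining sites are still independent. The conditioning at most doubles their densities, because $Q$ has measure at most $e^{O(d)}/n=o(1)$. The closed ball with diameter $xx'$ has radius at most $v<t$, so it contains another site with probability $o(1)$. \Cref{lem:ball} now proves the claim.

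By Gaussian isoperimetry, the points $x$ to which the claim applies have measure at least $\Phi(\Phi^{-1}(\Phi(a)-\delta)+D)-o(1)$. The same argument applies to blue neighbors, with $-a$ in place of $a$. A site with neighbors of both colors is relevant, whatever its own color. Letting $\delta\to0$, we obtain
\[
\liminf\ \E k/n\ge\Phi(a+D)+\Phi(-a+D)-1=\Phi(a+D)-\Phi(a-D),
\]
and we let $D$ increase to $\sqrt3\,t$.
\end{proof}

\end{document}
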